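# On the local minimizers of a quadratic fractional function on an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be the ratio of a quadratic function over a nonconstant affine function, on the half-space where the denominator is positive. We show that $f$ has at most two local non-global minimizers on any ellipsoid contained in this half-space. The largest number attained on such ellipsoids is $0$ if $f$ is pseudoconvex, $1$ if $f$ is not pseudoconvex but becomes so after adding a linear function, and $2$ otherwise. A simple algorithm decides among these cases. For every quadratic denominator in $n\ge2$ variables which is positive somewhere, we also find the largest number over all quadratic numerators and all ellipsoids on which the denominator is positive. It is the smaller of $n$ and the rank of the homogenized denominator if the latter has at most one negative eigenvalue, and it is $n$ otherwise.

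**Key Words:** Generalized convexity, fractional programming, local minimizers, trust region subproblem.

**AMS:** subject classifications 26B25, 90C20, 90C26, 90C32

## 1 Introduction

The optimization of ratios such as cost/time or risk/return often leads to the function

$$f(x)=\frac{g(x)}{d(x)}=\frac{\frac12x^TAx-a^Tx+\alpha}{b^Tx+\beta}\tag{1.1}$$

on $X=\{x\in\mathbb R^n:d(x)>0\}$, where $A$ is symmetric and $b\ne0$. Call a local minimizer *spurious* if it is not global. A pseudoconvex function has no spurious minimizer on a convex set [2], and Cambini, Crouzeix and Martein [5] gave a finite test for the pseudoconvexity of (1.1). Their test can fail at several steps. We ask how many spurious minimizers a failure allows, and whether the step at which it occurs matters.

Ellipsoids are natural sets on which to count. Martínez [10] proved that a quadratic function has at most one spurious minimizer on an ellipsoid. This point was characterized in [13], and it is needed to solve problems with additional constraints [4]. Under joint definiteness of the Hessians, the count has been extended to a general quadratic constraint in [12] and then in [1], where the bound is two. These counts concern a quadratic objective. Applied to $g-td$, the theorem of Martínez gives only one spurious minimizer for each value $t$ of the ratio. For ratios, the global minimum on an ellipsoid can be found by convex programming [3]. Closest to our setting is [11], which gives local optimality conditions for homogeneous quadratic problems with two constraints and shows that such problems may have infinitely many spurious minimizers.

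In Section 2 we prove that (1.1) has at most two spurious minimizers on any ellipsoid contained in $X$, and we find the largest number for each $f$. In Section 3 we fix the denominator and let the numerator vary, with $n\ge2$. For an affine denominator, two spurious minimizers can occur on a given ellipsoid in $X$ exactly when $\max d/\min d>17+12\sqrt2$ there. For a quadratic denominator, the largest number over all numerators and ellipsoids is determined by its inertia. For instance, with coordinates $\xi_1,\dots,\xi_n$, the denominator $1+\xi_1^2-\xi_2^2$ never allows more than three spurious minimizers, while $1-\xi_1^2-\xi_2^2$ allows $n$. Section 4 gives the algorithm and Section 5 treats sums of linear and linear fractional functions.

## 2 The fundamental theorem

We denote by $\nu_+(\cdot)$ and $\nu_-(\cdot)$ the numbers of positive and negative eigenvalues of a symmetric matrix, and by $B$ and $S$ the closed unit ball and the unit sphere. An ellipsoid is the image of $B$ under an invertible affine map, so a given ellipsoid may be taken to be $B$.

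Some preliminaries are needed. Up to Proposition 2.5, $g$ and $d$ are arbitrary polynomials of degree at most two, $f=g/d$, and $d>0$ on $B$. With $z=(1,x)\in\mathbb R^{n+1}$, define symmetric matrices $G,D,J$ by

$$g(x)=z^TGz,\qquad d(x)=z^TDz,\qquad \|x\|^2-1=z^TJz.$$

For $x\in S$, the hyperplane $\Pi_x=\{h:h^TJz=0\}$ is spanned by $z$ and the vectors $(0,v)$ with $v^Tx=0$. Hence $J$ is positive semidefinite on $\Pi_x$.

The first proposition collects optimality conditions of a known type (compare [10, 11]).

**Proposition 2.1** *Let $x$ be a local minimizer of $f$ on $S$ and let $t=f(x)$.*

*i) There is $\lambda$ such that $H=G-tD+\lambda J$ satisfies $Hz=0$ and is positive semidefinite on $\Pi_x$.*

*ii) If $x$ is spurious, then $\nu_-(H)=1$ and no other local minimizer on $S$ has the value $t$.*

*Moreover, a spurious minimizer on $B$ is a spurious minimizer on $S$, and its multiplier $\lambda$ is nonnegative.*

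**Proof** The point $x$ is a local minimizer of $g-td$ on $S$, with value zero. The Lagrange condition gives $\lambda$ such that the last $n$ components of $Hz$ vanish, and the first vanishes because $z^THz=0$. The second order necessary condition gives the rest of i).

By i), $\nu_-(H)\le1$. If $H$ is positive semidefinite, then $g-td\ge0$ on $S$ and $x$ is global. Let $x'\ne x$ be a local minimizer with the same value, with associated $z',\lambda',H'$. Then $0=z^T(H-H')z'=(\lambda-\lambda')z^TJz'$ and $z^TJz'<0$. Thus $Hz'=0$ and $z'\notin\Pi_x$, so that $H$ is positive semidefinite. This proves ii).

If $x$ is spurious on $B$, it is spurious for $g-td$, which is therefore not convex. A nonconvex quadratic function has no interior local minimizer, so both $x$ and the global minimizers of $g-td$ on $B$ lie on $S$. The sign of $\lambda$ is the Kuhn–Tucker condition. □

In particular, spurious minimizers on $S$ or on $B$ have distinct values, and they are strict, since a nearby point with the same value would also be spurious.

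Let $x_0$ be a global minimizer on $S$ and let $x_1,\dots,x_k$ be spurious minimizers on $S$, ordered so that $t_0<t_1<\dots<t_k$. Let $z_i,\lambda_i,H_i$ be the associated objects. Set $d_i=d(x_i)$ and, for $i<j$,

$$\gamma_{ij}=-z_i^TJz_j>0,\qquad \sigma_{ij}=\frac{\lambda_j-\lambda_i}{t_j-t_i},\qquad K(\sigma)=D-\sigma J.$$

Then

$$H_i-H_j=(t_j-t_i)K(\sigma_{ij}).\tag{2.1}$$

Since $H_iz_i=H_jz_j=0$, we have $z_i^TK(\sigma_{ij})z_j=0$. For a constant denominator this identity goes back to Gander [9]. It follows that, for every $\sigma$,

$$z_i^TK(\sigma)z_i=d_i,\qquad z_i^TK(\sigma)z_j=(\sigma-\sigma_{ij})\gamma_{ij}.\tag{2.2}$$

Combining (2.1) and (2.2), we obtain

$$z_i^TH_lz_i=-(t_l-t_i)d_i\quad(i<l),\qquad z_i^TH_lz_j=-(t_l-t_j)(\sigma_{jl}-\sigma_{ij})\gamma_{ij}\quad(i<j<l).\tag{2.3}$$

**Proposition 2.2** *We have $\sigma_{01}<\sigma_{12}<\dots<\sigma_{k-1,k}$. Consequently $\sigma_{il}\ge\sigma_{j,j+1}$ whenever $j\le i<l$.*

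**Proof** For $i<j<l$, the vector $h=\gamma_{jl}z_i-\gamma_{il}z_j$ belongs to $\Pi_{x_l}$, so $h^TH_lh\ge0$. Both $z_i^TH_lz_i$ and $z_j^TH_lz_j$ are negative. Hence $z_i^TH_lz_j<0$, that is, $\sigma_{ij}<\sigma_{jl}$. Finally, $\sigma_{il}$ is a weighted mean of $\sigma_{i,i+1},\dots,\sigma_{l-1,l}$. □

**Proposition 2.3** *Assume that $k\ge2$ and $\sigma>\sigma_{12}$. Then $\nu_-(H_2+sK(\sigma))\ge2$ for some $s>0$.*

**Proof** Take

$$s=(t_2-t_1)\frac{\sigma_{12}-\sigma_{01}}{\sigma-\sigma_{01}},$$

so that $0<s<t_2-t_1$. Put $P=H_2+sK(\sigma)$. By (2.2) and (2.3), $z_0^TPz_1=0$, and $z_i^TPz_i=(s-t_2+t_i)d_i<0$ for $i=0,1$. □

The next result relates the slopes $\sigma_{ij}$ to the inertia of the denominator.

**Proposition 2.4** *Assume that $j\in\{1,2\}$, $k>j$ and $\sigma\ge\sigma_{j,j+1}$. Then $\nu_-(K(\sigma))\ge j$.*

**Proof** Write $K=K(\sigma)$ and $\tau=t_{j+1}-t_j$. By (2.1),

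$$Q:=H_j-\tau K=H_{j+1}+\tau(\sigma-\sigma_{j,j+1})J.$$

The right-hand side is positive semidefinite on $\Pi_{x_{j+1}}$, so $\nu_-(Q)\le1$.

The hyperplane $U=\{h:h^TKz_j=0\}$ is complementary to $z_j$, and it is orthogonal to $z_j$ with respect to every linear combination of $H_j$ and $K$. Since $z_j^TQz_j=-\tau d_j<0$, the matrix $Q$ is positive semidefinite on $U$.

Let $s\ge0$. The form $H_j+sK=Q+(s+\tau)K$ is nonnegative at $z_j$ and is at least $(s+\tau)K$ on $U$. Therefore

$$\nu_-(H_j+sK)\le\nu_-(K).$$

For $j=1$, take $s=0$ and use $\nu_-(H_1)=1$. For $j=2$, we have $\sigma\ge\sigma_{23}>\sigma_{12}$, and Proposition 2.3 applies. □

**Proposition 2.5** *If $\nu_-(D)\le1$, then $f$ has at most $\operatorname{rank}D$ spurious minimizers on $S$, and hence on $B$.*

**Proof** Set $j=\nu_-(D)+1$. Since $\operatorname{rank}D\ge j$, we may assume $k>j$. Proposition 2.4 with $\sigma=0$ forces $\sigma_{j,j+1}>0$. By Proposition 2.2 and (2.2), $z_i^TDz_l<0$ for $j\le i<l\le k$.

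We conclude by the classical argument on mutually obtuse vectors. For $(c_j,\dots,c_k)\neq0$, put $h=\sum c_iz_i$ and $\bar h=\sum|c_i|z_i$. The vector $\bar h$ is a positive multiple of $(1,x)$ for some $x\in B$, so

$$h^TDh\ge\bar h^TD\bar h>0.$$

Thus $\nu_+(D)\ge k-j+1=k-\nu_-(D)$. □

For the function (1.1) we have $\nu_+(D)=\nu_-(D)=1$ and $\ker D=\{(0,v):v\in b^\perp\}$, where $b^\perp=\{v:b^Tv=0\}$. Hence there are at most two spurious minimizers. We look at what the second one implies.

**Proposition 2.6** *If the function (1.1) has two spurious minimizers on an ellipsoid contained in $X$, then $A$ is not positive semidefinite on $b^\perp$.*

**Proof** Let the ellipsoid be $B$ and the two points be $x_1,x_2$. Since $z_1^TDz_2=(d_1+d_2)/2>0$, (2.2) gives $\sigma_{12}<0$. By Proposition 2.3, $\nu_-(H_2+sD)\ge2$ for some $s>0$. On the other hand, for $v\in b^\perp$ and $h=(0,v)+\theta z_2$,

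$$h^T(H_2+sD)h=\tfrac12v^TAv+\lambda_2\|v\|^2+s\theta^2d_2.$$

These vectors form a hyperplane, and $\lambda_2\ge0$. Hence $v^TAv<0$ for some $v\in b^\perp$. □

To construct spurious minimizers we use a stability argument. Let $C\subset\mathbb R^n$ be closed and let $\varphi$ be continuous on a compact set $T$ which meets $C$. We call $T$ a *trap* for $(\varphi,C)$ if all minimizers of $\varphi$ on $T\cap C$ are interior to $T$. The minimum value is the *depth* of the trap. These minimizers are local minimizers on $C$, and every small ball around a strict local minimizer is a trap.

For closed sets $C_\epsilon$, we write $C_\epsilon\to C$ if, as $\epsilon\to0$, every point of $C$ is a limit of points of $C_\epsilon$ and every cluster point of points of $C_\epsilon$ lies in $C$.

**Lemma 2.1** *Let $T$ be a trap for $(\varphi,C)$. Assume that $C_\epsilon\to C$ and that continuous functions $\varphi_\epsilon$ converge uniformly to $\varphi$ on $T$. Then $T$ is a trap for $(\varphi_\epsilon,C_\epsilon)$ for small $\epsilon$, and the depths converge to the depth for $(\varphi,C)$.*

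**Proof** A minimizer of $\varphi$ on $T\cap C$ is interior to $T$, so it is a limit of points of $T\cap C_\epsilon$. Hence every cluster point of minimizers of $\varphi_\epsilon$ on $T\cap C_\epsilon$ minimizes $\varphi$ on $T\cap C$. It is therefore interior to $T$, and both claims follow by compactness. □

Thus finitely many strict spurious minimizers with distinct values survive small perturbations of the function and of the set. In particular, they survive when a segment or an ellipse in $X$ is thickened to a thin ellipsoid of $\mathbb R^n$.

**Example 2.1** Let $\kappa>3$ and consider the disc $E_\kappa=\{(r,y):y^2+r^2+1\le2\kappa r\}$, on which $r>0$. Set

$$Y=\frac y{\sqrt r},\qquad W=\frac{1+r}{\sqrt r}\ge2,\qquad\psi=Y+W.$$

The disc is given by $Y^2+W^2\le2\kappa+2$. The maximum of $\psi$ is $\psi^*=2\sqrt{\kappa+1}$. It is attained at exactly two points, one with $r<1$ and one with $r>1$. The minimum is $2-\sqrt{2\kappa-2}\in(-\psi^*,0)$, and it is attained at exactly one point.

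So $-\psi^2$ has three strict local minimizers. Surround them by small traps $T_1\subset\{r<1\}$, $T_2\subset\{r>1\}$ and $T_3$. For small $\epsilon>0$, these are traps for

$$\hat f(r,y)=-(\psi+\epsilon\sqrt r)^2=-\frac{(y+1+(1+\epsilon)r)^2}{r}.$$

The depth of $T_1$ is greater than $-(\psi^*+\epsilon)^2$, the depth of $T_2$ is smaller than this number, and the depth of $T_3$ exceeds both depths. Hence $\hat f$ has two spurious minimizers on $E_\kappa$.

We can now establish the classification. For the function (1.1), let $m(f)$ be the largest number of spurious minimizers of $f$ on an ellipsoid contained in $X$.

**Theorem 2.1** *For the function (1.1) we have $m(f)\le2$. Moreover:*

*i) $m(f)=0$ if and only if $f$ is pseudoconvex on $X$;*

*ii) $m(f)=1$ if and only if $f$ is not pseudoconvex on $X$ and $A$ is positive semidefinite on $b^\perp$;*

*iii) $m(f)=2$ if and only if $A$ is not positive semidefinite on $b^\perp$.*

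**Proof** The bound follows from Proposition 2.5. It is enough to prove i) and iii).

i) If $f$ is pseudoconvex, then $m(f)=0$. Assume that it is not. Then $A$ is not positive semidefinite [2], so there is $v$ with $v^TAv<0$ and $b^Tv>0$.

There is also a point $p$ with $d(p)=0$ and $g(p)<0$. Indeed, let $\pi$ be an affine projection onto the hyperplane $\{d=0\}$. If $g\ge0$ on this hyperplane, then $g\circ\pi$ is a sum of squares of affine functions $\ell_i$, while $g-g\circ\pi$ is divisible by $d$. Then $f$ is an affine function plus $\sum\ell_i^2/d$, which is convex on $X$, a contradiction.

For $s>0$ we have $f(p+sv)=c_0/s+c_1+c_2s$ with $c_0,c_2<0$. This function is strictly concave and tends to $-\infty$ as $s\to0$ and as $s\to\infty$. Hence the ray contains a segment whose end points are strict local minimizers on the segment, with different values. Thickening the segment gives $m(f)\ge1$.

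iii) Necessity is Proposition 2.6. Conversely, let $v\in b^\perp$ with $v^TAv<0$, and restrict $f$ to the plane spanned by $v$ and $b$. Completing the square, we find affine coordinates $(r,\eta)$ in this plane such that $d=r$ and $g=-\eta^2+\chi(r)$, with $\chi$ quadratic.

Take $\kappa,\epsilon,\hat f$ from Example 2.1 and define $y$ by $\eta=L(y+1+(1+\epsilon)r)$, where $L>0$. In the affine coordinates $(r,y)$,

$$\frac f{L^2}=\hat f+\frac{\chi(r)}{L^2r}.$$

By Lemma 2.1, for large $L$ the function $f$ has two spurious minimizers on the ellipse $E_\kappa\subset X$. Thickening the ellipse gives $m(f)=2$. □

## 3 The role of the denominator

In this section $n\ge2$, the denominator is fixed and the numerator varies. We first determine the ellipsoids on which an affine denominator allows more spurious minimizers than a constant one.

**Theorem 3.1** *Let $d$ be affine, nonconstant and positive on an ellipsoid $E$, and let $\rho=\max_Ed/\min_Ed$. There is a quadratic function $g$ such that $g/d$ has two spurious minimizers on $E$ if and only if $\rho>17+12\sqrt2$.*

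**Proof** We may assume $E=B$ and $\|b\|=1$, so that $\beta>1$ and $\rho=(\beta+1)/(\beta-1)$.

*Necessity:* $K(-\mu)$ is the matrix of $\mu\|x\|^2+b^Tx+\beta-\mu$. For $\mu>0$, it is positive semidefinite exactly when

$$\mu_-\le\mu\le\mu_+,\qquad\text{where }\mu_\pm=\tfrac12\big(\beta\pm\sqrt{\beta^2-1}\big).$$

Proposition 2.4 with $j=1$ gives $\sigma_{12}>-\mu_-$. Let $\tilde x=(x_1+x_2)/2$. Then $z_1^TDz_2=d(\tilde x)$ and $\gamma_{12}=2(1-\|\tilde x\|^2)$, so (2.2) yields

$$d(\tilde x)=-\sigma_{12}\gamma_{12}<2\mu_-(1-\|\tilde x\|^2).$$

Thus $K(-2\mu_-)$ is not positive semidefinite, whence $2\mu_->\mu_+$. This means $\beta^2<9/8$, that is, $\rho>17+12\sqrt2$.

*Sufficiency:* In Example 2.1 the ratio is $(\kappa+\sqrt{\kappa^2-1})^2$, which takes every value greater than $17+12\sqrt2$. When $n=2$, the ratio determines the pair $(E,d)$ up to an affine change of variables and a positive factor. When $n>2$, compose with the orthogonal projection onto a plane containing $b$. □

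We turn to quadratic denominators. Let $d$ be a polynomial of degree at most two which is positive somewhere. Denote by $M(d)$ the supremum of the number of spurious minimizers of $g/d$, over all quadratic functions $g$ and all ellipsoids on which $d>0$. We use three reductions.

*From the sphere to the ball.* Let $d>0$ on $B$. A spurious minimizer of $g/d$ on $S$ is a spurious minimizer of $(g+L(1-\|x\|^2))/d$ on $B$ for all large $L$. Indeed, the values on $S$ are unchanged, and the outward radial derivative becomes negative near the point.

*Projective changes of variables.* Let $\ell$ be an affine function which is positive on an ellipsoid $E$. Choose linear coordinates on $\mathbb R^{n+1}$ in which the homogenization of $\ell$ is the first coordinate, and normalize this coordinate to $1$. This is the transformation of Charnes and Cooper [6]. It maps $E$ homeomorphically onto an ellipsoid and replaces $G,D$ by congruent matrices. It preserves the number of spurious minimizers.

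*Diagonal form.* If $d>0$ on $B$, then $h^TDh>0$ for every $h\ne0$ with $h^TJh=0$. By Finsler's lemma [8], $D-\sigma J$ is positive definite for some $\sigma$. Hence $D$ and $J$ are simultaneously diagonalizable. After a projective change of variables which preserves $B$,

$$D=\operatorname{diag}(\delta_0,\delta_1,\dots,\delta_n),\qquad\delta_1\le\dots\le\delta_n,\qquad\delta_0>0,\quad\delta_0+\delta_1>0.\tag{3.1}$$

**Proposition 3.1** *$M(d)$ depends only on $n$, $\nu_+(D)$ and $\nu_-(D)$.*

**Proof** Say that a vector $\phi\ne0$ has type $*$ with respect to $D$ if it is not in the range of $D$. If $\phi=Du$, let its type be the sign $+$, $0$ or $-$ of $\phi^Tu$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$.

An affine change of variables reduces $d$ to a sum of signed squares of coordinates, plus one of $0$, $1$, $-1$ or a further coordinate. In these four cases $e_0$ has type $*$, $+$, $-$ and $0$ respectively. So the inertia of $D$ and the type of $e_0$ determine $d$ up to an affine change of variables.

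Take any instance on $B$ in the form (3.1). For $0\le c<1$, the vector $\phi=e_0+ce_i$ represents an affine function which is positive on $B$. The corresponding projective change gives $e_0$ the type of $\phi$. All types compatible with the inertia can be obtained in this way:

- Type $+$ is obtained for $c=0$.
- Type $*$ requires some $\delta_i=0$, and is then obtained with this $i$ and $c=1/2$.
- Types $0$ and $-$ require $\delta_1<0$. They are then obtained with $i=1$, since $|\delta_1|<\delta_0$ and the type is the sign of $1/\delta_0+c^2/\delta_1$.

Hence the instance can be transferred to every denominator with the same inertia. □

The next result shows that Proposition 2.5 fails as soon as there are two negative eigenvalues, even in rank three.

**Proposition 3.2** *Let $x=(w,y)\in\mathbb R^2\times\mathbb R^{n-2}$ and $d(x)=1-\|w\|^2$. Then $M(d)\ge n$.*

**Proof** We first construct local minimizers on the cylinders $Z_i=\{(w,y)\in\mathbb R^2\times\mathbb R^i:\|w\|=1\}$.

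By Example 2.1 and Finsler's lemma, there are quadratic functions $g_0,u_0$ on $\mathbb R^2$ such that the matrix of $u_0$ is positive definite and $g_0/u_0$ has three local minimizers on the unit circle, with distinct values. They are strict, since this function is analytic and nonconstant on the circle. Let $w^*$ be a maximizer on the circle, and set $u_i(w,y)=u_0(w)+\|y\|^2$ for $y\in\mathbb R^i$.

We show by induction that there are a quadratic function $g_i$ and a number $\tau_i$ such that:

(a) $(g_i/u_i,Z_i)$ has $i+3$ traps with distinct depths, all less than $\tau_i$;

(b) $P_i=g_i-\tau_iu_i$ satisfies $P_i(w^*,y)\ge c(1+\|y\|^2)$ for some $c>0$ and all $y$.

For $i=0$, take $\tau_0$ slightly below the maximum.

Assume (a) and (b). Since $P_i$ is quadratic, (b) remains true, with a smaller $c$, for all $w$ in a short closed arc $I$ with end point $w^*$. Choose an affine function $\ell(w)$ such that $I=\{w:\|w\|=1,\ \ell(w)\ge0\}$. Then $\ell(w^*)=0$. With a new variable $\eta$ and $\epsilon>0$, put

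$$g_{i+1}=g_i-2\epsilon\,\ell(w)\,\eta+\tau_i\eta^2,\qquad F_\epsilon=\frac{g_{i+1}}{u_{i+1}}=\tau_i+\frac{P_i-2\epsilon\ell\eta}{u_i+\eta^2}.$$

If $T$ is one of the traps in (a), then $T\times[-1,1]$ is a trap for $(F_0,Z_{i+1})$ with the same depth, because this depth is less than $\tau_i$. By Lemma 2.1, these traps persist for small $\epsilon$.

To find one more trap, substitute $\eta=1/(\epsilon v)$ with $v>0$. Then

$$\frac{F_\epsilon-\tau_i}{\epsilon^2}=\frac{P_iv^2-2\ell v}{1+\epsilon^2v^2u_i}\ \longrightarrow\ \Phi:=P_iv^2-2\ell v,$$

uniformly on compact sets. The function $\Phi$ takes negative values on $I\times\mathbb R^i\times(0,\infty)$. On this set, the inequality $\Phi\le-\theta<0$ implies

$$\theta+c(1+\|y\|^2)v^2\le2\ell v.$$

So it defines a compact set on which $\ell>0$ and $v>0$. Consequently, for large $R$, the set

$$\{\ell\ge0,\ \|w\|\le2,\ \|y\|\le R,\ 1/R\le v\le R\}$$

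is a trap of negative depth for $(\Phi,Z_i\times\mathbb R)$. By Lemma 2.1, $F_\epsilon$ has a trap on $Z_{i+1}$ whose depth is less than $\tau_i$ and tends to $\tau_i$ as $\epsilon\to0$.

Fix $\epsilon$ so small that the $i+4$ depths are distinct and less than $\tau_i$. Choose $\tau_{i+1}<\tau_i$ above all of them. Then (a) holds. So does (b), because at $w=w^*$ we have $P_{i+1}=P_i+(\tau_i-\tau_{i+1})u_{i+1}$. The induction is complete.

Now take $i=n-2$. For small $\epsilon>0$, the set $E_\epsilon=\{d\ge\epsilon u_i\}$ is an ellipsoid on which $d>0$, and $\partial E_\epsilon\to Z_i$ as $\epsilon\to0$. On $\partial E_\epsilon$ we have $g_i/d=\epsilon^{-1}g_i/u_i$. By Lemma 2.1, $g_i/d$ has $n+1$ local minimizers on $\partial E_\epsilon$ with distinct values. At least $n$ of them are spurious, and the first reduction carries them to $E_\epsilon$. □

**Theorem 3.2** *Let $n\ge2$ and let $d$ be a polynomial of degree at most two on $\mathbb R^n$ which is positive somewhere. Then*

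$$M(d)=\begin{cases}\min\{n,\operatorname{rank}D\}&\text{if }\nu_-(D)\le1,\\ n&\text{if }\nu_-(D)\ge2.\end{cases}$$

**Proof** For an instance in the form (3.1) and $j\in\{1,2\}$, let $d^{(j)}$ be the function with matrix $D-\delta_jJ$. In coordinates $x=(\xi_1,\dots,\xi_n)$,

$$d^{(j)}(x)=(\delta_0+\delta_j)(1-\|x\|^2)+\sum_{i=1}^n(\delta_0+\delta_i)\xi_i^2.$$

It agrees with $d$ on $S$ and is positive on $B$. Its matrix is singular and has at most $j-1$ negative eigenvalues.

*Upper bounds:* Proposition 2.5 applied to $g/d^{(1)}$ gives $M(d)\le n$. The bound by the rank is Proposition 2.5 itself.

*Lower bounds:* By Proposition 3.1, one instance for each inertia is enough. Two operations do not decrease the number of spurious minimizers. We may add variables on which $g$ and $d$ do not depend, replacing the ball by the larger-dimensional ball. By Lemma 2.1, we may also perturb $D$ so that any of its zero eigenvalues take prescribed signs.

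If $\nu_-(D)\ge2$, perturb the instance of Proposition 3.2, in which $\nu_+=1$ and $\nu_-=2$.

If $\nu_-(D)\le1$, put $k=\min\{n,\operatorname{rank}D\}$ and $j=\nu_-(D)+1$. When $k=1$, the rank is one, and we start from $g=\xi-\xi^2$, $d=1$ on $[-1,1]$.

When $k\ge2$, take the instance of Proposition 3.2 in dimension $k$, in the form (3.1). Replace its denominator by $d^{(j)}$ and apply the first reduction. There are still $k$ spurious minimizers, so by Proposition 2.5 the new matrix, of order $k+1$, has rank exactly $k$. Hence $\delta_j$ occurs only once among $\delta_1,\dots,\delta_k$, and there are exactly $j-1$ negative eigenvalues.

In both cases, add $n-k$ variables. If $\operatorname{rank}D=n+1$, make the zero eigenvalue positive. □

**Remark 3.1** *The case $d=1$ gives back the bound of Martínez. If $d$ is a fixed function of a few variables and $n$ grows, then $M(d)$ stays bounded if and only if $\nu_-(D)\le1$.*

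## 4 An algorithm to compute $m(f)$

We return to the function (1.1), and assume for the moment that $A$ is not positive semidefinite. Two known results are needed.

First, $A$ is positive semidefinite on $b^\perp$ if and only if $\nu_-(A)=1$ and $Ac=b$ has a solution with $b^Tc\le0$ [7].

Second, by [5, Theorem 2.1], $f$ is pseudoconvex on $X$ if and only if these conditions hold, $A\bar x=a$ has a solution, and

$$\text{either}\quad b^Tc=0,\ d(\bar x)=0,\ g(\bar x)\ge0,\qquad\text{or}\quad b^Tc<0,\ d(\bar x)^2+2g(\bar x)\,b^Tc\le0.\tag{4.1}$$

Together with Theorem 2.1, these results show that the operations used in the test of [5] also compute $m(f)$.

- STEP 1: Compute $\nu_-(A)$. If $\nu_-(A)=0$, STOP: $m(f)=0$. If $\nu_-(A)\ge2$, STOP: $m(f)=2$.
- STEP 2: Solve $Ac=b$. If there is no solution, or if $b^Tc>0$, STOP: $m(f)=2$.
- STEP 3: Solve $A\bar x=a$. If there is no solution, STOP: $m(f)=1$.
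- STEP 4: If (4.1) holds, then $m(f)=0$; otherwise $m(f)=1$.

**Example 4.1** Consider

$$f(\xi_1,\xi_2)=\frac{\xi_1^2-\xi_2^2+\alpha}{\theta\xi_1+\xi_2}.$$

STEP 1: $A=\operatorname{diag}(2,-2)$, so $\nu_-(A)=1$.

STEP 2: $c=(\theta/2,-1/2)$ and $b^Tc=(\theta^2-1)/2$. If $|\theta|>1$, then $m(f)=2$.

STEP 3: $\bar x=0$, so that $d(\bar x)=0$ and $g(\bar x)=\alpha$.

STEP 4: For $|\theta|\le1$, we obtain $m(f)=0$ if $\alpha\ge0$ and $m(f)=1$ if $\alpha<0$.

## 5 An application

Adding a linear cost to a pseudoconvex quadratic fractional function may destroy pseudoconvexity. The functions obtained in this way are exactly those which keep the bound of Martínez.

**Theorem 5.1** *For the function (1.1), $m(f)\le1$ if and only if $f(x)-q^Tx$ is pseudoconvex on $X$ for some $q\in\mathbb R^n$.*

**Proof** The function $f(x)-q^Tx$ has the form (1.1), with the matrix $A-qb^T-bq^T$. This matrix defines the same quadratic form as $A$ on $b^\perp$. If the function is pseudoconvex, this form is positive semidefinite by Theorem 2.1, and hence $m(f)\le1$.

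Conversely, let $m(f)\le1$ and let $P$ be the orthogonal projection onto $b^\perp$. Then $PAP$ is positive semidefinite. The form $A-PAP$ vanishes on $b^\perp$, so $A-PAP=qb^T+bq^T$ for some $q$. For this $q$, the numerator of $f(x)-q^Tx$ is convex, and the ratio is pseudoconvex. □

**Corollary 5.1** *A sum of two linear fractional functions has at most one spurious minimizer on any ellipsoid on which both denominators are positive. In particular, this holds for the sum of a linear and a linear fractional function.*

**Proof** A projective change of variables makes the first denominator equal to $1$. If the second one becomes constant, the function is affine. Otherwise it is the sum of a linear and a linear fractional function. The latter is pseudoconvex, so Theorem 5.1 applies. □

**Remark 5.1** *Let $f(x)=q^Tx+(p^Tx+\alpha)/(b^Tx+\beta)$ with $b,q\ne0$. By [5, Theorem 4.1], $f$ is pseudoconvex on $X$ exactly when $q$ is a positive multiple of $b$, or $p=tb$ and $\alpha\ge t\beta$ for some $t$. In every other case $m(f)=1$.*
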